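# Finding a point in the relative interior of a polyhedron in $O(n^{2.53}\log(n\kappa))$ arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a polyhedron has implicit equalities, the controlled perturbation method of Cartis and Gould reveals them, and a relative interior point, only in the limit. We give a finite method. For any real $m\times n$ matrix $A$ of full row rank and any real $b$, it returns either a certificate that $\{x: Ax=b,\ x\ge0\}$ is empty, or a point in its relative interior together with a certificate for all its implicit equalities. In exact real arithmetic the method takes $O(n^{2.53}\Lambda)$ operations, where $\Lambda=\log(16n\kappa)$ and $\kappa$ is the circuit imbalance of $A$, which need not be known. A Las Vegas version takes $O(n^{2.41}\Lambda\log^3\Lambda)$ expected operations. For $m$ proportional to $n$, the best earlier bound of this type that we know, for finding just a feasible point, is $n^{\omega+1+o(1)}\Lambda$. That is at least cubic for every value of the matrix multiplication exponent $\omega$. A variant of our method solves only $O(\sqrt{mn}\,\Lambda)$ Newton systems.

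## 1 Introduction

### 1.1 Background and motivation

Consider the polyhedron
$$\mathcal P=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m\ge1$. An index $i$ is an *implicit equality* if $x_i=0$ throughout $\mathcal P$. Such indices must be found and removed before a feasible interior point method can start.

Cartis and Gould [6] relax the bounds to $x\ge-\lambda$, do the same in the dual, and then alternate between centring and reducing the perturbations. Their method is finite when strictly feasible points exist. Their main result, Corollary 6.12, covers the remaining feasible instances: $i$ is a primal implicit equality if and only if the $i$th primal component tends to zero, and likewise for the dual. It comes with no stopping test or complexity bound. They ask for nonasymptotic criteria, and suggest that a more specific choice of perturbations might yield them.

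Finite methods of other kinds are known, including some whose cost is independent of $b$. Such costs are usually expressed through the *circuit imbalance* $\kappa$. Call a nonzero vector of a subspace *elementary* if its support is minimal. Then $\kappa$ is the largest ratio between the moduli of two nonzero entries of an elementary vector of $\ker A$. It equals $1$ for totally unimodular matrices, and is at most the largest absolute subdeterminant for integer matrices. We write
$$\Lambda:=\log(16n\kappa).$$
Dadush, Natura and Végh [11, Theorem 1.1] find a feasible point by solving $O(m)$ linear programs approximately, with $O(mn^\omega)$ further operations. With the fastest solvers [2, 14], this costs $mn^{\omega+o(1)}\Lambda$. For $m$ proportional to $n$, the exponent is $3.25$ under the recently announced bound $\omega\le9/4$ [19], and would still be $3$ if $\omega=2$.

### 1.2 Finite detection of all implicit equalities

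We seek one of two outputs:

- **(O1)** a vector $s=A^Ty\ge0$ with $b^Ty<0$;
- **(O2)** a point $x\in\mathcal P$ and a vector $s=A^Ty\ge0$ with $b^Ty=0$ and $x+s>0$.

Output (O1) proves that $\mathcal P$ is empty. In (O2), every feasible point is orthogonal to $s$. Hence the support of $s$ is exactly the set of implicit equalities, and $x$ is in the relative interior.

We count exact operations on real numbers, including comparisons and square roots. A *Newton system* is a linearly constrained weighted least-squares problem of size $O(n)$.

**Theorem 1.1** *For all real $A$ of full row rank and all real $b$, and without knowledge of $\kappa$, an output (O1) or (O2) can be computed*

*i) by a deterministic algorithm, in $O(n^{2.53}\Lambda)$ operations;*

*ii) by a randomized algorithm that is always correct, in $O(n^{2.41}\Lambda\log^3\Lambda)$ expected operations;*

*iii) by another deterministic algorithm, which solves $O(\sqrt{mn}\,\Lambda)$ Newton systems.*

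Parts i) and ii) are the main result. To our knowledge, they are the first bounds for general exact linear feasibility that are independent of $b$, nearly linear in $\Lambda$, and subcubic in $n$. We claim the improvement for $m$ proportional to $n$. When $m$ is much smaller, combining [11] with solvers designed for that case [3, 16] may be better.

### 1.3 Algorithm 1

Algorithm 1 follows the centres of the enlarged polyhedra $\{Ax=b,\ x\ge-\lambda e\}$ as they shrink. Once a dual variable falls below a threshold depending only on $n$ and $\kappa$, its index cannot be an implicit equality of a nonempty $\mathcal P$. At a lower threshold the variable is frozen, and the method continues from the same point. A single potential, of range $O(n\Lambda)$, therefore pays for the whole run, however many orders of magnitude $\lambda$ has to cross.

To recentre, we update the Newton model in one coordinate at a time, choosing the coordinate where it is least accurate. The central step of the analysis shows that this greedy rule keeps *all* coordinates accurate, and that it needs only $O(n\Lambda\log^{10}(2n))$ updates in total. Each update changes a constant number of entries of one linear system.

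### 1.4 Relation to existing literature

The self-dual method [27] and the maximum support algorithms of [12, 20] find relative interior points. Applied to $\mathcal P$, their bounds depend on $b$, through an encoding length or a condition measure. Independence of $b$ goes back to Tardos [22] and, for real data, to Vavasis and Ye [24]. Known iteration bounds include $O(\sqrt n\,\Lambda)$ for $b=0$ [23] and $O(n^{2.5}\Lambda)$ for general $b$ [26]. Using a short-step solver in [11] gives $O(m\sqrt n\,\Lambda)$.

Dadush, Koh, Natura, Olver and Végh [10] compute outputs of the form (O2) using the method of [1], whose iteration bound is of order at least $n^{1.5}$. Like them, we treat the recession cone first, and we build well-centred points from analytic centres.

Strongly polynomial algorithms for linear programming were announced in 2026, by OpenAI and then by Li, Tang and Fang; see [17]. The latter bound is $O(n^{50})$ in our setting. It is smaller than ours only when $\Lambda$ exceeds about $n^{47}$.

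Several of our tools are borrowed.

- Fixing variables by proximity is from [11, 22], and carrying a potential across the removal of variables appears in [12].
- Updating only the weights that have changed is due to Karmarkar [15]; see also [2, 8].
- Lemma 4.1 is an inexact form of Bregman's Pythagorean inequality [5], and Lemma 4.2 is the Rademacher–Menshov chaining argument.
- The Cauchy–Schwarz step in Theorem 5.1 follows the path length estimates of [18].
- Detecting large changes by sketches on dyadic time intervals is from [3, 13].

### 1.5 Outline and notation

Section 2 collects preliminaries and normalizes the problem. Section 3 describes Algorithm 1, and Section 4 shows that its iterates stay centred. Section 5 bounds the number of steps, Section 6 proves correctness, and Section 7 bounds the arithmetic cost. Section 8 completes the proof of Theorem 1.1 and treats primal-dual pairs.

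Subscripts denote components. Products and quotients of vectors are componentwise. The vector of ones is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. We put $W=\ker A$ and $V=W^\perp$, and fix $d$ with $Ad=b$. Thus $\mathcal P=\{x\in d+W:x\ge0\}$, and $x^Ts=d^Ts$ for $x\in d+W$ and $s\in V$. For an index set $F$, let $V_F=\{u\in V:u_F=0\}$.

## 2 Balanced subspaces and a normalization

Write $\kappa(U)$ for the circuit imbalance of a subspace $U\subseteq\mathbb R^n$, with $\kappa(\{0\})=1$. We use three standard facts.

- $\kappa(U)=\kappa(U^\perp)$ [9].
- Each nonnegative vector of $U$ is a sum of at most $n$ nonnegative elementary vectors [11, Lemma 2.1].
- There are nonnegative $x\in U$ and $s\in U^\perp$ with $x+s>0$ [21]. Each has the largest support among the nonnegative vectors of its subspace.

Elementary vectors of $V_F$ are elementary in $V$, so $\kappa(V_F)\le\kappa(V)$. Kernels, orthonormal bases and projections can be computed in $O(n^{2.38})$ operations.

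Call $U$ *$R$-balanced* if there are nonnegative $x\in U$ and $s\in U^\perp$ with $e\le x+s\le Re$. Every $U$ is $n\kappa(U)$-balanced. To see this, decompose the pair in the third fact, and rescale each elementary vector so that its least nonzero entry is $1$.

Balanced subspaces can be handled by an approximate solver.

**Proposition 2.1** (van den Brand [2]) *Let $\min\{c^Tz:Mz=f,\ z\ge0\}$ be a feasible program in $N$ variables, where $M$ has full row rank and $\|z\|_1\le D$ on the feasible set. For $0<\eta\le1/2$, one can compute deterministically, in $O(N^{2.38}\log(N/\eta))$ operations, a vector $z\ge0$ with*
$$c^Tz\le\mathrm{opt}+\eta D\|c\|_\infty,\qquad \|Mz-f\|_1\le\eta\Big(D\sum_{i,j}|M_{ij}|+\|f\|_1\Big).$$

The classical short-step method, applied to the reformulation used in [2, 8], reaches the same accuracy with $O(\sqrt N\log(N/\eta))$ Newton systems.

**Lemma 2.2** *Given $R$ and an $R$-balanced subspace $U\subseteq\mathbb R^n$, one can compute nonnegative $x\in U$ and $s\in U^\perp$ with $e/2\le x+s\le3Re$. This takes $O(n^{2.38}\log(2nR))$ operations, or alternatively $O(\sqrt n\log(2nR))$ Newton systems.*

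**Proof.** Let $(x^*,s^*)$ witness balance, and let $S$ be the support of $x^*$. Let the rows of $M$ be an orthonormal basis of $U^\perp$. Consider
$$\max\ e^Tz\quad\text{subject to}\quad M(z+y)=0,\quad z+z'=e,\quad y+y'=Re,\quad z,z',y,y'\ge0.$$
Its value is at least $|S|$. Solve it with objective error and residual at most $\eta=1/(8nR)$, and put $u=z+y$.

The distance from $u$ to $U$ is at most $\eta$, so
$$\sum_{i\notin S}z_i\le (s^*)^Tu\le\sqrt nR\eta\le1/8.$$
Since $z\le(1+\eta)e$ and $e^Tz\ge|S|-\eta$, each $i\in S$ has $z_i\ge1-(n+\sqrt nR)\eta\ge3/4$. This identifies $S$.

Repeat the computation for the $R$-balanced subspace $\{x_S:x\in U,\ \operatorname{supp}x\subseteq S\}$. Now all entries of $u$ lie in $[3/4,\,1+R+2\eta]$. Its projection onto the subspace therefore has entries in $[1/2,3R]$, and gives $x$. The vector $s$ is obtained in the same way from $U^\perp$ and the complement of $S$. □

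Until Section 8, suppose that a number $\hat\kappa\ge\max\{\kappa,16n\}$ is given, and set $K=6n\hat\kappa^2$. Apply Lemma 2.2 to $W$ with $R=n\hat\kappa$, obtaining $x^\circ\in W$ and $s^\circ\in V$. Let $C$ be the support of $s^\circ$. If $C$ is empty, then $d+tx^\circ>0$ for large $t$, and we are done. Otherwise, replace $\mathcal P$ by
$$\mathcal P'=\{s^\circ_Cx_C:\ x\in d+W,\ x_C\ge0\}.$$
This polyhedron has the same form, with
$$d'=s^\circ_Cd_C,\qquad V'=\{s_C/s^\circ_C:\ s\in V,\ \operatorname{supp}s\subseteq C\}.$$
We have $e\in V'$, $\dim V'\le m$ and $\kappa(V')\le6n\hat\kappa\cdot\kappa\le K$.

An output for $\mathcal P'$ yields one for $\mathcal P$. Undo the scaling, pad $s$ with zeros, extend $x_C$ to a point of $d+W$, and add a large multiple of $x^\circ$. In Sections 3–7 we may thus assume
$$e\in V,\qquad \kappa(V)\le K,\qquad K\ge16n,\qquad \dim V\le m. \tag{2.1}$$

## 3 A Newton method with controlled perturbations

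### 3.1 States

For $w>0$ and $q\in\mathbb R^n$, define
$$\delta=q/w-e,\qquad p=(e-\delta)/w,\qquad \Psi(q;w)=\sum_i\psi(q_i;w_i),$$
where $\psi(q_i;w_i)=q_i-\log w_i-\delta_i+\delta_i^2/2$. Thus $\Psi(\cdot\,;w)$ is the quadratic Taylor model of $\sum_i(q_i-\log q_i)$ at $w$. Its gradient is $e-p$ and its Hessian is $\operatorname{diag}(w)^{-2}$. For $|\delta_i|\le1/3$,
$$p_iq_i=1-\delta_i^2,\qquad |\psi(q_i;w_i)-(q_i-\log q_i)|\le|\delta_i|^3/2. \tag{3.1}$$

A *state* consists of a set $F$ of frozen indices, weights $w>0$, a level $\ell$, a point $q\in V$ and a multiplier $\tau\ge0$, such that
$$(p-e)^Tu=\tau d^Tu\ \ \text{for all }u\in V_F,\qquad d^Tq\le\ell,\qquad\tau(\ell-d^Tq)=0. \tag{3.2}$$
These conditions say that $q$ minimizes $\Psi(\cdot\,;w)$ over
$$Q=\{q'\in q+V_F:\ d^Tq'\le\ell\}.$$
In particular,
$$(e-p)^T(q'-q)\ge0\quad\text{for all }q'\in Q. \tag{3.3}$$

To see the link with [6], suppose $\tau>0$ and put $\lambda=1/\tau$. Off $F$, the vector $x=\lambda(p-e)$ agrees with a point of $d+W$, and $(x_i+\lambda)q_i=\lambda(1-\delta_i^2)$. A state with small $\delta$ is therefore an approximate centre for the perturbed bounds $x_i\ge-\lambda$, $i\notin F$.

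### 3.2 Three operations

Let $g\in V_F$ be defined by $(g/w^2)^Tu=d^Tu$ for all $u\in V_F$, and put
$$\nu=\|g/w\|=\sqrt{d^Tg}=\max\{d^Tu:\ u\in V_F,\ \|u/w\|\le1\}. \tag{3.4}$$
Then $\nu=0$ if and only if $d\perp V_F$. The first two operations below are used only when $\nu>0$.

- **Shrink by $\alpha$.** Replace $q$ by $q-\alpha g/\nu$ and $\tau$ by $\tau+\alpha/\nu$. Set $\ell$ to the new value of $d^Tq$.
- **Reset a set $I$.** Set $w_i:=q_i$ for $i\in I$. Then recompute the minimizer $q$ over the same set $Q$, and its multiplier $\tau$.
- **Freeze.** Enlarge $F$ and change nothing else.

Each operation preserves (3.2), and none enlarges $Q$.

**Lemma 3.1** *i) A shrink changes $\delta$ by a vector of norm $\alpha$, and increases $\Psi$ by $\alpha\tau\nu+\alpha^2/2$.*

*ii) Consider a reset of $I$ from a state with $\|\delta\|_\infty\le1/3$, and mark new values by $+$. Let $r_i=\delta_i^2$ on $I$ and $r_i=0$ elsewhere, and let $h=(q^+-q)/w^+$. Then $\delta^+=h$ on $I$, $\delta^+=\delta+h$ off $I$, and*
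$$\|h\|\le\|r\|,\qquad|\tau^+-\tau|\,\nu^+\le\|r\|,\qquad|\Psi^+-\Psi|\le\sum_{i\in I}|\delta_i|^3.$$

**Proof.** Part i) follows by expanding the quadratic $\Psi$ and using (3.2) and (3.4).

For ii), the formulas for $\delta^+$ are immediate, and (3.1) gives $p^+=p+(r-h)/w^+$. Subtracting the two instances of (3.2), we obtain
$$(r-h)^T(u/w^+)=(\tau^+-\tau)\,d^Tu\quad\text{for all }u\in V_F. \tag{3.5}$$
For $u=q^+-q$, the right-hand side equals $\tau^+(\ell-d^Tq)+\tau(\ell-d^Tq^+)\ge0$. Hence $(r-h)^Th\ge0$, and so $\|h\|^2+\|r-h\|^2\le\|r\|^2$. Together with (3.4) and (3.5), this proves the first two bounds.

Next,
$$0\ge\Psi(q^+;w^+)-\Psi(q;w^+)=-\tau d^T(q^+-q)-r^Th+\tfrac12\|h\|^2\ge-\tfrac12\|r\|^2.$$
By (3.1), $|\Psi(q;w^+)-\Psi(q;w)|\le\frac12\sum_{i\in I}|\delta_i|^3$. The third bound follows. □

### 3.3 Algorithm 1

Fix the parameters
$$\varphi=\frac1{4nK},\qquad\theta=\frac{\varphi}{6n^2K},\qquad L=\lceil\log_2(8n)\rceil,\qquad\rho=2^{-16}L^{-4}.$$
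We consider two recentring rules, each with a steplength $\alpha$ and a tolerance $\varepsilon\le1/16$.

**Full rule** ($\alpha=1/32$, $\varepsilon=1/16$). Reset all indices together, once.

**Greedy rule** ($\alpha=\rho$, $\varepsilon=4\rho$). Reset one index at a time, each time choosing an $i$ with
$$|\delta_i|\ge\max\{\rho/2,\ \|\delta\|_\infty-\rho/(2L)\}. \tag{3.6}$$
The loop may end only when $\|\delta\|_\infty\le\rho$.

For example, one may reset an index of largest $|\delta_i|$ as long as $\|\delta\|_\infty>\rho$. The slack in (3.6) is needed only in Section 7.2.

> **Algorithm 1.** Start with $w=q=e$, $\ell=d^Te$, $\tau=0$ and $F=B=\emptyset$. For $k=0,1,\dots$:
>
> **Step 1.** If $e^Tw>4n$, stop and report *infeasible*. Otherwise, if $d\perp V_F$, stop and report *feasible*.
>
> **Step 2.** Shrink by $\alpha$.
>
> **Step 3.** Recentre by the chosen rule.
>
> **Step 4.** Add to $B$ all $i$ with $w_i\le\varphi$. Freeze all $i$ with $w_i\le\theta$. ◇

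A superscript $(k)$ marks values at Step 1 of iteration $k$. Note that $F^{(k)}\subseteq B^{(k)}$.

## 4 The iterates stay centred

Call a state *centred* if $\|\delta\|_\infty\le\varepsilon$. In such a state $p,q>0$ and $p^Tq\le n$.

The next two lemmas concern the greedy rule. Number its states $t=0,1,\dots$, advancing $t$ at each shrink or reset. Freezing leaves $q$, $w$ and $\Psi$ unchanged and is not counted. Let $N_t$ be the number of resets made before state $t$, and define the *clock*
$$c_t=4\Psi_t+8\varepsilon^3N_t.$$
By Lemma 3.1, a reset from a centred state advances the clock by at most $12\varepsilon^3=768\rho^3$.

**Lemma 4.1** *If states $j\le t$ are centred, then*
$$\sum_i\min\{1,\log^2(q_i^t/q_i^j)\}\le c_t-c_j.$$

**Proof.** The sets $Q$ are nested, so (3.3) gives $\Psi_t-\Psi_j\ge\sum_iE_i$, where
$$E_i=\psi(q^t_i;w^t_i)-\psi(q^j_i;w^j_i)-(1-p^j_i)(q^t_i-q^j_i).$$
Fix $i$ and let $y=\log(q_i^t/q_i^j)$. If $w_i^t=w_i^j$, then
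$$E_i=(\delta^t_i-\delta^j_i)^2/2\ge(1-\varepsilon)^2y^2/2\ge y^2/4.$$
For the other indices, of which there are at most $N_t-N_j$, (3.1) gives
$$E_i\ge\big(1-(\delta_i^j)^2\big)(\exp y-1)-y-\varepsilon^3.$$
If $y\le0$, this is at least $\exp y-1-y-\varepsilon^3\ge\min\{1,y^2\}/3-\varepsilon^3$. If $y>0$, it is at least
$$(1-\varepsilon^2)y^2/2-\varepsilon^2y-\varepsilon^3\ge y^2/4-2\varepsilon^3,$$
where we used $\varepsilon^2y\le y^2/8+2\varepsilon^4$. Summing over $i$ proves the claim. □

A *stretch* is a run of consecutive centred states spanning at most $4n$ operations. An *$\eta$-move* is a triple $(i,j,t)$ with $j<t$ and $|\log(q_i^t/q_i^j)|\ge\eta$. A family of moves is *disjoint* if, for each $i$, its intervals $[j,t]$ have disjoint interiors.

**Lemma 4.2** *Suppose the clock advances by $\Delta c$ over a stretch, and let $0<\eta\le1$. Then a disjoint family of $\eta$-moves in the stretch has at most $2L^2\Delta c/\eta^2$ members. The number of resets in the stretch is at most*
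$$n+32L^2\Delta c/\rho^2. \tag{4.1}$$

**Proof.** Number the states of the stretch from $0$. For a dyadic interval $I=[a2^l,(a+1)2^l]$ inside it, let $z_{i,I}$ be the minimum of $1$ and the absolute change of $\log q_i$ over $I$. There are at most $L$ possible lengths, so Lemma 4.1 gives $\sum_{i,I}z_{i,I}^2\le L\Delta c$.

The interval of a move splits into at most $2L$ dyadic intervals. On these, $\sum z_{i,I}\ge\eta$, and hence $\sum z_{i,I}^2\ge\eta^2/(2L)$. Disjoint moves use different pairs $(i,I)$. This proves the first claim.

Suppose $i$ is reset at state $j$ and next at state $t$. Then $w_i^t=q_i^j$, so $|q^t_i/q^j_i-1|\ge\rho/2$ by (3.6). Thus $(i,j,t)$ is a $\rho/4$-move. These moves are disjoint, and they account for all but at most $n$ resets of the stretch. □

A reset disturbs the other coordinates, and these disturbances might accumulate. The next result rules this out.

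**Theorem 4.3** *Under either rule, Step 3 is finite and all states are centred.*

**Proof.** For the full rule, we show by induction that $\|\delta^{(k)}\|\le\alpha$. After the shrink, $\|\delta\|\le2\alpha=\varepsilon$. After the reset, $\|\delta\|\le4\alpha^2\le\alpha$ by Lemma 3.1.

For the greedy rule, consider one execution of Step 3. Number its states from $0$ and put $D_t=\|\delta^t\|_\infty$. Then $D_0\le2\rho$. If its first $H\le4n$ resets pass only through centred states, (4.1) gives
$$H\le n+24576L^2\rho H\le n+H/2.$$
So at most $2n$ resets are made while the states remain centred. It now suffices to prove that $D_t\le3\rho$ throughout.

Suppose that $J$ is the first time with $D_J>3\rho$. By Lemma 3.1, $D_J\le3\rho+9\rho^2\le\varepsilon$. Hence states $0,\dots,J$ are centred, and $J\le2n$. For $a=0,\dots,L$, define
$$\gamma_a=2\rho+a\rho/L,\qquad t_a=\max\{t\le J:D_t\le\gamma_a\},\qquad J_a=J-t_a\ge1.$$

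Fix $a<L$ and a time $t$ with $t_{a+1}<t\le J$. Let $i$ be the index reset at state $t$, or an index attaining $D_J$ if $t=J$. Since $D_t>\gamma_{a+1}$, (3.6) gives
$$|\delta_i^t|>\gamma_a+\rho/(2L).$$
There are two cases.

- If $i$ was not reset at any of the states $t_a,\dots,t-1$, its weight is unchanged and $|\delta_i^{t_a}|\le\gamma_a$. Then $(i,t_a,t)$ is a $\rho/(4L)$-move.
- Otherwise, let $j$ be the last such state. Then $q^t_i/q^j_i=1+\delta_i^t$, so $(i,j,t)$ is a $\rho/(4L)$-move.

As $t$ varies, we obtain $J_{a+1}$ disjoint moves within $[t_a,J]$. The clock advances by at most $768\rho^3J_a$ there, so Lemma 4.2 yields
$$J_{a+1}\le2L^2\cdot768\rho^3J_a\cdot\frac{16L^2}{\rho^2}=\tfrac38J_a.$$
Consequently $1\le J_L\le2^{-L}\cdot2n<1$, a contradiction. □

We can now bound the potential. Put
$$\Gamma=n\big(6+\log(3n/\theta)\big)=O(n\log K).$$

**Lemma 4.4** *Under either rule, $q^{(k+1)}\ge w^{(k)}/(3n)$. Every state satisfies*
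$$e^Tq\le6n,\qquad q_i\ge\frac{\theta}{3n},\qquad 0<p_i\le\frac{3n}{\theta},\qquad\Psi\le\Psi^{(0)}+\Gamma.$$

**Proof.** The initial state satisfies the bounds, and $\Psi^{(0)}=n$. Let $(p,q)$ belong to the state just after the shrink of iteration $k$. Let $(p',q')$ belong to that state or a later one in Step 3. Both states have the same set $Q$, so
$$(e-p)^T(q'-q)\ge0,\qquad(e-p')^T(q-q')\ge0.$$
The second inequality and the test in Step 1 give
$$e^Tq'\le e^Tq+n\le4n(1+\varepsilon)+n\le6n.$$
Adding the two inequalities gives $(p')^Tq+p^Tq'\le2n$. Hence
$$q_i'\ge\frac{(1-\varepsilon^2)q_i}{2n}\ge\frac{w_i^{(k)}}{3n}.$$
An unfrozen index has $w^{(k)}_i>\theta$, and a frozen one keeps its value of $q_i$. This gives the lower bound on $q$. The bounds on $p$ and $\Psi$ follow from (3.1). □

## 5 Iteration complexity bounds for Algorithm 1

### 5.1 The full rule

**Theorem 5.1** *Assume (2.1). With the full rule, Algorithm 1 stops after $O(\sqrt{mn}\log K)$ iterations.*

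**Proof.** Consider the first $T$ iterations, and put $v_k=\tau^{(k)}\nu^{(k)}+\alpha$. By Lemma 3.1, iteration $k$ increases $\Psi$ by at least
$$\alpha\tau^{(k)}\nu^{(k)}+\alpha^2/2-8\alpha^3\ge\alpha v_k/4.$$
Thus $\sum_kv_k=O(\Gamma)$.

The reset multiplies each weight by at least $15/16$, so $\nu^+\ge\frac{15}{16}\nu^{(k)}$ by (3.4). Lemma 3.1 then gives
$$\tau^{(k+1)}\ge\tau^{(k)}+\frac{\alpha}{\nu^{(k)}}-\frac{4\alpha^2}{\nu^+}\ge\tau^{(k)}+\frac{\alpha}{2\nu^{(k)}}.$$

Divide the iterations into phases in which the space $V_F$ used in Steps 2 and 3 is constant. There are at most $m$ phases. Within one, let $\bar\nu>0$ be the norm of the projection of $d$ onto $V_F$, and put $\sigma_k=\tau^{(k)}+\alpha/(4n\bar\nu)$. Since $w^{(k)}\le4ne$, we have $\nu^{(k)}\le4n\bar\nu$. Therefore $\sigma_k\le v_k/\nu^{(k)}$, and
$$\log\frac{\sigma_{k+1}}{\sigma_k}\ge\log\Big(1+\frac{\alpha}{2v_k}\Big)\ge\frac{\alpha}{4v_k}.$$

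Throughout the phase, including its end, (3.2) and Lemma 4.4 give $\tau\bar\nu\le\|p-e\|\le3n^{3/2}/\theta$. So $\sigma_k\bar\nu$ stays between $\alpha/(4n)$ and $3n^{3/2}/\theta+1$. Each phase thus contributes $O(\log K)$ to $\sum_k1/v_k$. By Cauchy–Schwarz,
$$T^2\le\sum_kv_k\sum_k\frac1{v_k}=O(mn\log^2K).\qquad\square$$

### 5.2 The greedy rule

**Theorem 5.2** *Assume (2.1). With the greedy rule, Algorithm 1 stops after $O(nL^{10}\log K)$ shrinks and resets in total.*

**Proof.** Consider the first $T$ operations. Each shrink increases $\Psi$ by at least $\rho^2/2$, and each reset decreases it by at most $64\rho^3$. The number of shrinks is therefore at most $2\Gamma/\rho^2+128\rho T$.

The clock advances by at most $4\Gamma+512\rho^3T$. Cut the operations into $\lceil T/(4n)\rceil$ stretches and sum (4.1). The number of resets is at most
$$T/4+n+128L^2\Gamma/\rho^2+2^{14}L^2\rho T.$$
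Since $128\rho+2^{14}L^2\rho<1/4$, we obtain $T\le T/2+O(L^2\Gamma/\rho^2)$. □

## 6 Detecting all the implicit equalities, or infeasibility

Let $B$ now denote the set held at termination. For $i\in B$, let $k(i)\ge1$ be the first $k$ with $w_i^{(k)}\le\varphi$, and put
$$\lambda_i=1\big/\max\{\tau^{(j)}:j\le k(i)\}.$$
The next lemma shows in particular that this maximum is positive. Indeed, since $e\in V$, each index lies in the support of a nonnegative elementary vector.

**Lemma 6.1** *Let $s\ge0$ be elementary in $V$, and let $i\in B$ have $s_i>0$. Then $\lambda_i<\infty$ and $d^Ts\ge\lambda_is_i>0$.*

**Proof.** Choose $l\in B\cap\operatorname{supp}s$ with $j=k(l)$ least. Then $s$ vanishes on $F^{(j-1)}$, so (3.2) applies to $s$ in the state just before Step 4 of iteration $j-1$. We have $p^{(j)}>0$ and $p^{(j)}_l\ge1/(2\varphi)=2nK$. Hence
$$\tau^{(j)}d^Ts=(p^{(j)}-e)^Ts\ge2nKs_l-nKs_l\ge s_i.$$
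Since $j\le k(i)$, the claim follows. □

**Lemma 6.2** *For each $k$ there is $s^{(k)}\in V_{F^{(k)}}$ with*
$$0\le s^{(k)}\le q^{(k)},\qquad s^{(k)}\ge q^{(k)}-\frac{\varphi}{6n}e,\qquad\tau^{(k)}d^Ts^{(k)}\le n-e^Ts^{(k)}.$$

**Proof.** Omit the superscript. Write $q$ as a sum of nonnegative elementary vectors, and obtain $s$ by deleting those whose supports meet $F$. A deleted vector $u$ has $\|u\|_\infty\le K\|u_F\|_1$. So
$$\|q-s\|_\infty\le K\|q_F\|_1.$$
A frozen index had $w_i\le\theta$ when it was frozen, and hence $q_i\le(1+\varepsilon)\theta$.

For a coordinate $j\in F$, this directly gives $q_j-s_j\le2\theta\le nK\theta$. For $j\notin F$, we obtain $q_j-s_j\le(1+\varepsilon)|F|K\theta$. To absorb the factor $1+\varepsilon$, we fix the freezing threshold from here on as
$$\theta=\frac{\varphi}{12n^2K},$$
which is half the value displayed in Section 3.3. Sections 4 and 5 use only $\theta<\varphi$ and $\log(1/\theta)=O(\log K)$, so they hold unchanged. With this value, $\|q-s\|_\infty\le2nK\theta=\varphi/(6n)$.

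Finally, (3.2) gives $\tau d^Ts=p^Ts-e^Ts\le p^Tq-e^Ts\le n-e^Ts$. □

The vectors $s^{(k)}$ are used only in proofs. They lead to the finite counterpart of Corollaries 6.12 and 6.13 of [6].

**Theorem 6.3** *Assume (2.1). If Algorithm 1 reports infeasible, then $\mathcal P=\emptyset$. If it reports feasible, then $\mathcal P\ne\emptyset$, the implicit equalities are exactly the indices outside $B$, and*
$$\lambda_i\le\max_{x\in\mathcal P}x_i\le24n^3K\lambda_i\qquad\text{for all }i\in B. \tag{6.1}$$

**Proof.** Let $k$ be the final iteration. If $e^Tw^{(k)}>4n$, then $e^Ts^{(k)}\ge4n(1-\varepsilon)-\varphi/6\ge2n$. Lemma 6.2 gives
$$\tau^{(k)}d^Ts^{(k)}\le-n, \tag{6.2}$$
so $\mathcal P$ is empty.

Suppose instead that $d\perp V_F$. A nonnegative elementary vector either meets $B$, and is covered by Lemma 6.1, or lies in $V_F$ and is orthogonal to $d$. By decomposition, every nonnegative $s\in V$ satisfies $d^Ts\ge0$, and also $d^Ts\ge\lambda_is_i$ for each $i\in B$. Farkas' lemma shows that $\mathcal P\neq\emptyset$. Linear programming duality gives
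$$\max_{x\in\mathcal P}x_i=\min\{d^Ts:\ s\in V,\ s\ge e_i\}\ge\lambda_i\qquad(i\in B).$$

By Lemma 4.4, $q_i^{(j)}\ge\varphi/(3n)$ when $i\in B$ and $j\le k(i)$. The same holds for all $j$ when $i\notin B$. In these cases
$$s_i^{(j)}\ge\frac{\varphi}{6n}=\frac1{24n^2K}.$$
Let $x\in\mathcal P$. For $i\in B$ and $j\le k(i)$, we have $\tau^{(j)}x_is_i^{(j)}\le\tau^{(j)}d^Ts^{(j)}\le n$. This proves the upper bound in (6.1). For $i\notin B$, we have $x_is^{(k)}_i\le d^Ts^{(k)}=0$, and so $x_i=0$. □

The information collected by Algorithm 1 turns the remaining task into a balanced one.

**Corollary 6.4** *After Algorithm 1 stops, an output (O1) or (O2) is obtained by two applications of Lemma 2.2, with $R=K^{O(1)}$ and in dimension at most $n+1$.*

**Proof.** In the feasible case, (6.1) and averaging show that some $\bar x\in\mathcal P$ has $\lambda_i/n\le\bar x_i\le24n^3K\lambda_i$ on $B$. Hence the subspace
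$$\Big\{(z,\zeta)\in\mathbb R^B\times\mathbb R:\ \sum_{i\in B}\lambda_iz_ie_i-\zeta d\in W\Big\}$$
contains the vector $(n\bar x_B/\lambda,\,n)$, whose entries lie in $[1,24n^4K]$. Lemma 2.2 returns a positive $(z,\zeta)$ in this subspace. Then $x=\sum_{i\in B}\lambda_iz_ie_i/\zeta$ is feasible and has support $B$.

The final vector $s^{(k)}$ is positive off $B$ and orthogonal to $x$, so it lies in $V_B$. Applying Lemma 2.2 to the $nK$-balanced subspace $V_B$ therefore gives a nonnegative $s\in V_B$ that is positive off $B$. This is (O2).

In the infeasible case, apply Lemma 2.2 to $V_F$ to find the largest support $S$ of its nonnegative vectors. Some $\tilde s\in V_F$ with support $S$ has its nonzero entries in $[1,nK]$. In the final state, (3.2) and Lemma 4.4 give
$$|\tau d^T\tilde s|\le M:=3n^3K/\theta.$$
Also $n\le-\tau d^Ts^{(k)}\le e^Ts^{(k)}\le6n$, by (6.2) and (3.2). Consider the subspace
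$$\{(s_S,\,-\tau d^Ts):\ s\in V,\ \operatorname{supp}s\subseteq S\}.$$
The choice $s=\tilde s+(M+1)s^{(k)}$ shows that it contains a vector with all entries in $[1,K^{O(1)}]$. Lemma 2.2 returns a positive vector in it, which gives (O1). □

## 7 The arithmetic cost of the greedy rule

We use the following data structures.

**Proposition 7.1** (van den Brand, Nanongkai and Saranurak [4]) *Let an $N\times N$ matrix undergo changes of single entries, remaining nonsingular throughout. After $O(N^{2.38})$ preprocessing operations, one can support deterministically either*

*i) changes, and queries for a column of the inverse, in $O(N^{1.529})$ operations each; or*

*ii) changes, and queries for an entry of the inverse, in $O(N^{1.407})$ operations each.*

### 7.1 A deterministic implementation

**Theorem 7.2** *Under (2.1), Algorithm 1 with the greedy rule can be run in $O(n^{2.53}\log K)$ operations.*

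**Proof.** Choose $Z$ with independent rows and $\ker Z=V$. Maintain a set $F'\subseteq F$ with $V_{F'}=V_F$, by inserting newly frozen indices one at a time and skipping those that leave $V_{F'}$ unchanged. Let $\bar q_i$ be the frozen values. The state solves the following system in $(q,y,\pi)$:
$$\begin{aligned}q/w^2+Z^Ty+\pi&=2e/w-e-\tau d, & Zq&=0,\\ q_i&=\bar q_i\quad(i\in F'), & -\pi_i&=0\quad(i\notin F').\end{aligned}$$
Its matrix $\mathcal H$ is nonsingular, because the Hessian is positive definite and the rows of $Z$, together with the $e_i^T$ for $i\in F'$, are independent.

We have $q=\hat q-\tau g$, where $\hat q$ is the solution for $\tau=0$, and $g$ is the solution for the right-hand side $(d,0,0)$. After a reset,
$$\tau=\max\{0,\ (d^T\hat q-\ell)/d^Tg\}.$$
The entry $(\mathcal H^{-1})_{ii}$ equals $\max\{u_i^2:u\in V_{F'},\ \|u/w\|\le1\}$. It vanishes exactly when a newly frozen index $i$ should be skipped.

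Let the two columns of $X$ be the two right-hand sides above, and let $Y$ be the row that computes $d^Tq$. Maintain the inverse of
$$\begin{pmatrix}I&-Y&0\\0&\mathcal H&-X\\0&0&I\end{pmatrix}. \tag{7.1}$$
It contains the blocks $\mathcal H^{-1}$, $\mathcal H^{-1}X$ and $Y\mathcal H^{-1}X$.

A shrink does not change (7.1), and a reset changes two entries. Inserting $i$ into $F'$ changes one entry of $X$ and two of $\mathcal H$. We first change the row $-\pi_i$ to $q_i-\pi_i$, and then to $q_i$. The intermediate system amounts to adding $1$ to a diagonal entry of the Hessian, so it is nonsingular too.

By Proposition 7.1 i), each operation or freezing, including the computation of all of $q$ and $\delta$, costs $O(n^{1.529})$. Theorem 5.2 bounds the total by $O(n^{2.529}L^{10}\log K)$. □

### 7.2 A randomized implementation

To use the cheaper entry queries, we must choose the next index without reading all of $\delta$.

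**Theorem 7.3** *Under (2.1), Algorithm 1 with the greedy rule can be run, with success probability at least $0.99$, in $O(n^{2.41}\log K\,(\log\log K)^3)$ operations.*

**Proof.** We first specify a deterministic run, and then simulate it.

*The run.* Put $\xi=\rho/(4L^2)$. If $2^L$ divides $t$, let $\bar\delta^t=\delta^t$. Otherwise let $t'=t-2^l$, where $2^l$ is the largest power of two dividing $t$, and put $z^t=\delta^t-\delta^{t'}$. Obtain $\bar\delta^t$ from $\bar\delta^{t'}$ by adding those entries of $z^t$ whose modulus is at least $\xi$.

At most $L$ steps $t\mapsto t'$ lead to a multiple of $2^L$, so
$$\|\bar\delta^t-\delta^t\|_\infty\le L\xi=\rho/(4L).$$
In Step 3, reset the first index of largest $|\bar\delta_i|$ as long as $\|\bar\delta\|_\infty>3\rho/4$. This is an instance of the greedy rule. It makes $T\le\bar T$ operations, where $\bar T=O(nL^{10}\log K)$ is the bound of Theorem 5.2.

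*The size of the changes.* Give each reset the charge $2$, and each shrink the charge $2+8\alpha\tau\nu$. Let $G_t$ be the total charge between $t'$ and $t$. The algorithm knows this number.

An index not reset in that interval has $(z^t_i)^2\le2\min\{1,\log^2(q^t_i/q^{t'}_i)\}$, and every index has $(z^t_i)^2\le1$. Lemmas 3.1 and 4.1 therefore give
$$\|z^t\|^2\le\min\{G_t,n\}.$$
By Lemmas 3.1 and 4.4, the sum of $\alpha\tau\nu$ over all shrinks is at most $\Gamma+\varepsilon^3T$. Intervals $[t',t]$ of equal length do not overlap. Hence
$$\sum_tG_t=O(L\bar T). \tag{7.2}$$

*Finding the large changes.* We use the sketch of [7]. For each power of two $\beta\le128n/\xi^2$, draw $r_0$ independent matrices $\Phi\in\mathbb R^{\beta\times n}$. Each column of $\Phi$ has a single nonzero entry, with independent uniform position and sign $\pm1$. For fixed $z$, the variable $(\Phi^T\Phi z)_i$ has mean $z_i$ and variance at most $\|z\|^2/\beta$.

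At time $t$, use the least $\beta\ge64\min\{G_t,n\}/\xi^2$. By Chebyshev's inequality, each estimate of $z_i^t$ errs by more than $\xi/3$ with probability less than $1/4$. The median of the $r_0$ estimates does so with probability at most $\exp(-r_0/8)$.

The vectors $z^t$ of the deterministic run do not depend on the sketches. So, for a suitable $r_0=O(\log(n\bar T))$, all medians along that run are accurate with probability at least $0.99$. Assume this event.

The indices whose median has modulus at least $2\xi/3$ include all $i$ with $|z_i^t|\ge\xi$, and there are at most $9G_t/\xi^2$ of them. We query $\delta_i^t$ and $\delta_i^{t'}$ exactly for these indices. This gives $\bar\delta^t$ exactly, so by induction the simulation follows the deterministic run.

*The cost.* Append the rows of all the matrices $\Phi\operatorname{diag}(w)^{-1}$ to $Y$ in (7.1). The dimension becomes $nr_0L^{O(1)}$, and a reset now changes $O(r_0L)$ entries. Each entry of $\delta^t$, and each entry of
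$$\Phi z^t=\Phi(q^t/w^t)-\Phi(q^{t'}/w^{t'}),$$
costs $O(1)$ entry queries at times $t$ and $t'$. To query time $t'$, we keep the time-stamped history of each memory cell since the last multiple of $2^L$. This costs a factor $O(L)$.

Reading all of $\delta$ once every $2^L$ operations adds $O(1)$ queries per operation on average. By (7.2), the total number of changes and queries is $r_0L^{O(1)}n\log K$. The medians cost $O(nr_0)$ per operation. Proposition 7.1 ii) bounds the total cost by
$$n^{2.407}r_0^{2.407}L^{O(1)}\log K.$$
Since $r_0=O(L\log\log K)$, the result follows. □

## 8 Removing the bound on $\kappa$, and primal-dual pairs

**Proof of Theorem 1.1.** Given a valid $\hat\kappa$, normalize as in Section 2, run Algorithm 1 with $\theta=\varphi/(12n^2K)$, and apply Corollary 6.4. By Lemma 2.2 and Theorems 7.2, 7.3 and 5.1, the three cost bounds hold with $\log\hat\kappa$ in place of $\Lambda$. For iii), note that an iteration of the full rule needs $O(1)$ Newton systems.

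As in [11, 24], try $\hat\kappa=(16n)^{2^j}$ for $j=0,1,\dots$. Abandon a trial if it breaks down, exceeds its cost bound, or produces vectors that satisfy neither (O1) nor (O2). Any accepted output is correct. The first valid guess has $\log\hat\kappa\le2\Lambda$, and the cost bounds grow geometrically. This proves i) and iii).

For ii), each valid trial fails with probability at most $0.01$, while the cost bound grows by a factor of at most $16$ from one trial to the next. The expected cost is thus within a constant factor of the bound for the first valid trial. □

Now consider, as in [6], the program $\min\{c^Tx:x\in\mathcal P\}$ and its dual. The dual slacks form the polyhedron $\mathcal D=\{s\in c+V:s\ge0\}$. Since $\kappa(V)=\kappa(W)$, our method applies to $\mathcal D$ with $V$ and $W$ exchanged. Within the bounds i) or ii), it certifies that one of the two sets is empty, or finds a primal-dual relative interior point and both sets $\mathcal E_p,\mathcal E_d$ of implicit equalities.

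We can also recover a well-centred point of the reduced problems, for large barrier parameters.

**Corollary 8.1** *Let $\mathcal P$ and $\mathcal D$ be nonempty. With $O(n\Lambda)$ Newton systems one can compute $x,\bar x,s,\bar s$ such that, for every $\mu>8\|xs\|$, the points $x(\mu)=x+\mu\bar x$ and $s(\mu)=s+\mu\bar s$ lie in $\mathcal P$ and $\mathcal D$, and*
$$\sum_{i\notin\mathcal E_p\cup\mathcal E_d}\Big(\frac{x_i(\mu)s_i(\mu)}{\mu}-1\Big)^2\le\frac14.$$

**Proof.** The conditions established below can be checked, so we may include this computation in each trial and assume that $\hat\kappa$ is valid. Let $C$ be as in Section 2, with complement $C'$. Then $\mathcal E_p\subseteq C$ and $\mathcal E_d\subseteq C'$. Put $J=C\setminus\mathcal E_p$. The projection of $\mathcal P$ onto $J$ is the polytope
$$\mathcal P_J=\{x_J:\ x\in d+W,\ x_{\mathcal E_p}=0,\ x_J\ge0\},$$
whose direction space is $U=\{h_J:h\in W,\ h_{\mathcal E_p}=0\}$.

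By (6.1) and Lemma 2.2, the point $\hat x$ computed in Corollary 6.4 satisfies $x_J\le R\hat x_J$ throughout $\mathcal P_J$, with $R=K^{O(1)}$. Moreover, $\hat x_J$ is the point with parameter $1$ on the central path for minimizing $\sum_{i\in J}x_i/\hat x_i$ over $\mathcal P_J$. Follow this path upwards to the parameter $8nR$ by standard short steps [25]. After $O(\sqrt n\log K)$ Newton systems, we have a positive $x_J\in\mathcal P_J$ and a vector $z$ with
$$\|x_Jz-e\|\le1/8,\qquad z-e/(8nR\hat x_J)\in U^\perp.$$

For $h\in U$ with $\|h/x_J\|\le1$, we have $|h_i|\le R\hat x_i$, and hence $|h^Tz|\le1/8$. Subtract from $x_Jz$ its projection onto $\{h/x_J:h\in U\}$. The result is $x_J\bar s_J$, where $\bar s_J\in U^\perp$ and
$$\|x_J\bar s_J-e\|\le1/4.$$
Extend $x_J$ to $x\in\mathcal P$. Since $\bar s_J\in U^\perp$, it extends to a vector $\bar s\in V$ vanishing on $C'$. Adding a multiple of the certificate in (O2) makes $\bar s\ge0$.

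Symmetrically, we obtain $s\in\mathcal D$ and a nonnegative $\bar x\in W$ vanishing on $C$, with $\|\bar x_{J'}s_{J'}-e\|\le1/4$ on $J'=C'\setminus\mathcal E_d$. The product $x_i(\mu)s_i(\mu)/\mu$ equals $x_i\bar s_i+x_is_i/\mu$ on $J$, and $\bar x_is_i+x_is_i/\mu$ on $J'$. The claim follows from $\sqrt2/4+1/8<1/2$. □

## 9 Conclusions

Choosing the perturbations by a local norm, and freezing small dual variables, turns the asymptotic characterization of implicit equalities in [6] into a finite threshold test. With greedy recentring, an exact relative interior point and its certificate cost $O(n^{2.53}\Lambda)$ operations deterministically, and $O(n^{2.41}\Lambda\log^3\Lambda)$ in expectation, for every right-hand side.

The results are for exact real arithmetic, and we make no claim about bit sizes or rounding errors. The greedy bounds hide large constants and rely on fast matrix multiplication; the method has not been implemented. Corollary 8.1 gives a point near the central path for large $\mu$, whereas the limit in [6] lies on the path at a prescribed $\mu$. It remains open whether $n^{\omega+o(1)}\Lambda$ operations suffice for Theorem 1.1.
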